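\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}

\title{The finite-block gain of the shortlex code\\
on the Dalai--Leonardi source: a convexity proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
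\maketitle

\begin{abstract}
We consider the four-symbol constrained Markov source of Dalai and Leonardi, started from the uniform law. Its shortlex code $C$ lists the admissible strings by information cost, then by length, then lexicographically, and gives them the nonempty binary words in shortlex order. Della Fiore proved that $\EE[|C(X_1^n)|]$ equals $3n/2$ for $n=1$, is smaller for $n\ge2$, and is eventually smaller by at least $c/\sqrt n$ for each fixed $0<c<\sqrt2/(18\sqrt\pi)$. We give a short, self-contained proof of this theorem in the stronger form
\[
\EE[|C(X_1)|]=\tfrac32,
\qquad
\EE[|C(X_1^n)|]<\tfrac32\,n-\frac{\sqrt2}{18\sqrt{\pi n}}\quad(n\ge2).
\]
The gain over $3n/2$ is written as a sum of defects in the inequality $(x+y)^+\le x^++y^+$, and a single term of this sum gives the bound. No tail estimates or generating functions are needed. The argument also determines the gain exactly at every blocklength and shows that the constant cannot be increased for this code.
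\end{abstract}

\section{Introduction}
Markov sources have been part of noiseless coding since Shannon \cite{Shannon48}. The Kraft--McMillan inequality \cite{Kraft49,McMillan56} makes entropy a lower bound on expected length, provided that every concatenation of codewords can be decoded. When the source has forbidden transitions, only the strings that it can emit have to be recovered. Dalai and Leonardi \cite[Sec.~II]{DalaiLeonardi} showed that the distinction matters. They gave a four-symbol source and a code, injective on its admissible strings, which spends on average $3n/2$ bits on a block of entropy $3n/2+1/2$.

Expected lengths below entropy are also familiar from the theory of one-to-one codes \cite{AlonOrlitsky94,SzpankowskiVerdu}. There the blocklength is fixed in advance, whereas here strings of all lengths compete for the same codewords. Della Fiore \cite{DellaFiore} therefore compared codes in a Pareto sense: one code dominates another if its expected length is no larger at any blocklength and is smaller at some blocklength. For the Dalai--Leonardi source he introduced the shortlex code $C$ and proved that its gain
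\[
\Delta_n:=\frac32\,n-\EE[|C(X_1^n)|]
\]
vanishes at $n=1$, is positive for $n\ge2$, and is eventually at least $c/\sqrt n$ whenever
\[
0<c<c_0:=\frac{\sqrt2}{18\sqrt\pi}.
\]
So $C$ dominates the Dalai--Leonardi code. His proof, the only earlier one known to us, studies the probability of saving a bit separately for each value of the information cost. It treats the tail by a ratio comparison of binomial terms, and the central values by constant-term extraction and Lagrange inversion \cite[Lemmas~6 and~7]{DellaFiore}.

In this paper we replace that analysis by a comparison of consecutive blocklengths. For the same source and code we prove
\[
\Delta_1=0,
\qquad
\Delta_n>\frac{c_0}{\sqrt n}\qquad(n\ge2),
\]
which contains all three assertions above. We also show that $\sqrt n\,\Delta_n$ tends to $c_0$ along the odd integers and to $2c_0$ along the even integers, so the asymptotic lower bounds of \cite[Cor.~2]{DellaFiore} are attained.

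We first view the information cost as a random walk, as is customary in renewal-theoretic analyses of codes (see, e.g., \cite{Janson}). A standard level-crossing identity then shows that each cost class is divided equally between two codeword lengths. This division, the binomial law of the cost and the reduction to a one-bit saving are taken from \cite{DellaFiore}, and are proved again here. The new step is Lemma~\ref{lem:defect}. The strings that miss the saving are counted by the positive part of a sequence, and increasing the blocklength averages neighbouring terms of that sequence. Convexity then gives $\Delta_n\ge0$, and one pair of neighbours gives the quantitative bound. The only outside result used is Wallis' product.

\section{The source and its cost walk}
Let $(X_i)_{i\ge1}$ be the Markov chain on $\mathcal X=\{\sA,\sB,\sC,\sD\}$ with $X_1$ uniform and transition matrix
\[
\begin{pmatrix}
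1/2&0&1/2&0\\
0&1/2&0&1/2\\
1/4&1/4&1/4&1/4\\
1/4&1/4&1/4&1/4
\end{pmatrix}.
\]

\begin{definition}[Admissible strings and cost]
A string $u$ of length $n\ge1$ is \emph{admissible} if $\PP(X_1^n=u)>0$. Its \emph{cost} is then $K(u):=-\log_2\PP(X_1^n=u)$. We write $K_n:=K(X_1^n)$.
\end{definition}

Put $\xi_i:=1$ if $X_i\in\{\sA,\sB\}$ and $\xi_i:=2$ otherwise. Each allowed transition out of $X_i$ has probability $2^{-\xi_i}$, so
\[
K_1=2,\qquad K_{n+1}=K_n+\xi_n.
\]
The initial law and all four rows of the matrix give mass $1/2$ to $\{\sA,\sB\}$. Hence the steps $\xi_i$ are independent and uniform on $\{1,2\}$, and
\begin{equation}\label{eq:binomial}
K_n-(n+1)\sim\mathrm{Bin}(n-1,\tfrac12),
\qquad
\EE[K_n]=\tfrac32\,n+\tfrac12.
\end{equation}
For $k\in\mathbb Z$ let $p_n(k):=\PP(K_n=k)$ and $h(k):=\sum_{\ell\ge1}p_\ell(k)$. Then $p_n(k)=0$ unless $n+1\le k\le2n$, and
\begin{equation}\label{eq:pascal}
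p_1(k)=\1\{k=2\},
\qquad
p_{n+1}(k)=\frac{p_n(k-1)+p_n(k-2)}2.
\end{equation}

The following renewal identity will give both the codeword lengths and the size of the gain.

\begin{lemma}[Level crossing]\label{lem:cross}
For $n\ge1$ and $k\ge2$,
\[
\sum_{\ell=1}^n\Bigl(p_\ell(k)+\tfrac12\,p_\ell(k-1)\Bigr)=\PP(K_{n+1}>k),
\qquad
h(k)+\tfrac12\,h(k-1)=1.
\]
\end{lemma}

\begin{proof}
The walk passes level $k$ either by any step from $k$ or by a step of size $2$ from $k-1$. The $\ell$th summand is therefore $\PP(K_\ell\le k<K_{\ell+1})$. As the walk increases from $K_1=2\le k$, these $n$ events partition $\{K_{n+1}>k\}$. Taking $n\ge k$ gives the second identity.
\end{proof}

\section{The shortlex code and its codeword lengths}
We recall the code of \cite{DellaFiore} and read off its lengths from Lemma~\ref{lem:cross}.

\begin{definition}[Shortlex code]
List the admissible strings by increasing cost, breaking ties first by increasing length and then lexicographically. List the nonempty binary words by increasing length, breaking ties lexicographically. The code $C$ sends the $j$th entry of the first list to the $j$th entry of the second.
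\end{definition}

The strings of cost $k$ form an interval of the first list, which we call \emph{class $k$}. Each has probability $2^{-k}$, so the class contains $2^kp_\ell(k)$ strings of length $\ell$ and $S_k:=2^kh(k)$ strings in all.

\begin{proposition}[Equal halves; cf.\ {\cite[Prop.~1]{DellaFiore}}]\label{prop:halves}
For $k\ge2$ the number $S_k$ is even. The first half of class $k$ receives codewords of length $k-1$, and the second half receives codewords of length $k$.
\end{proposition}

\begin{proof}
We have $S_1=0$, and Lemma~\ref{lem:cross} gives $S_j+S_{j+1}=2^{j+1}$ for $j\ge1$. Thus every $S_j$ is even, and the second half of class $j$ together with the first half of class $j+1$ is an interval of exactly $2^j$ strings. For $j=1,2,\dots$ these intervals partition the first list, in order. The sets $\{0,1\}^j$ partition the second list into intervals of the same sizes, so $C$ maps the $j$th interval onto $\{0,1\}^j$.
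\end{proof}

\section{A convexity bound for the one-bit saving}
Write $L_n:=|C(X_1^n)|$. Proposition~\ref{prop:halves} gives $L_n\in\{K_n-1,K_n\}$, so by \eqref{eq:binomial}
\begin{equation}\label{eq:gain}
\Delta_n=\tfrac12-\PP(L_n=K_n).
\end{equation}
To evaluate this probability, we measure how far the strings of length at most $n$ reach beyond the middle of their class. For $n\ge0$ and $k\in\mathbb Z$, define the \emph{excess}
\[
e_n(k):=\sum_{\ell=1}^np_\ell(k)-\frac{h(k)}2
=\frac12\sum_{\ell=1}^np_\ell(k)-\frac12\sum_{\ell>n}p_\ell(k).
\]
It is zero for $k\le1$ and nonpositive for $k>2n$. Applying \eqref{eq:pascal} to each term with $\ell\ge2$ in the last expression gives
\begin{equation}\label{eq:average}
e_n(k)=\frac{e_{n-1}(k-1)+e_{n-1}(k-2)}2+\frac12\,\1\{k=2\}
\qquad(n\ge1,\ k\in\mathbb Z),
\end{equation}
while Lemma~\ref{lem:cross} gives
\begin{equation}\label{eq:cross}
e_n(k)+\tfrac12\,e_n(k-1)=\PP(K_{n+1}>k)-\tfrac12
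\qquad(n\ge1,\ k\ge2).
\end{equation}

Let $x^+:=\max\{x,0\}$ and
\[
\delta(x,y):=x^++y^+-(x+y)^+\ge0.
\]
This defect equals $\min\{|x|,|y|\}$ if $xy<0$, and is zero otherwise.

\begin{lemma}[The gain is a convexity defect]\label{lem:defect}
For every $n\ge1$,
\[
\Delta_n=\frac12\sum_{k\in\mathbb Z}\delta\bigl(e_{n-1}(k),\,e_{n-1}(k+1)\bigr).
\]
\end{lemma}

\begin{proof}
The strings of length at most $n$ form an initial segment of class $k$, of size $S_k/2+2^ke_n(k)$. Exactly $2^ke_n(k)^+$ of them lie in the second half, and each has probability $2^{-k}$. By Proposition~\ref{prop:halves},
\[
e_n(k)^+=\sum_{\ell=1}^n\PP(L_\ell=K_\ell=k),
\]
which also holds for $n=0$. Consequently
\[
\PP(L_n=K_n)=\sum_ke_n(k)^+-\sum_ke_{n-1}(k)^+,
\]
where both sums have finitely many nonzero terms. Put $x_k:=e_{n-1}(k)$. From \eqref{eq:average} and $x_0=x_1=0$, and from a shift of the index, we get respectively
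\[
\sum_ke_n(k)^+=\frac12+\frac12\sum_k(x_k+x_{k+1})^+,
\qquad
\sum_ke_{n-1}(k)^+=\frac12\sum_k\bigl(x_k^++x_{k+1}^+\bigr).
\]
Subtract and use \eqref{eq:gain}.
\end{proof}

This already proves $\Delta_n\ge0$ for all $n$. For a positive lower bound it suffices to find one place where the excess changes sign, and \eqref{eq:cross} points to the median of the walk. For $t\ge1$ set
\[
q_t:=\binom{2t}{t}4^{-t},
\qquad
g_t:=-\tfrac12\,e_{2t-1}(3t).
\]
In particular $q_1=1/2$ and $g_1=h(3)/4=1/8$.

\begin{lemma}[Central values]\label{lem:central}
For every $t\ge1$,
\begin{align}
e_{2t-1}(3t-1)&=4g_t, & e_{2t-1}(3t)&=-2g_t,\label{eq:pair-even}\\
e_{2t}(3t+1)&=g_t, & e_{2t}(3t+2)&=-\tfrac12(q_t+g_t).\label{eq:pair-odd}
\end{align}
Moreover, $g_{t+1}=(q_t-g_t)/8$ and
\begin{equation}\label{eq:bounds}
1\le\frac{9g_t}{q_t}\le1+\frac4{t+1}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:binomial} and the symmetry of the binomial law,
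\[
\PP(K_{2t}>3t)=\frac12,
\qquad
\PP(K_{2t+1}>3t+2)=\frac{1-q_t}2.
\]
Start from $e_{2t-1}(3t)=-2g_t$. Then \eqref{eq:cross} gives $e_{2t-1}(3t-1)=4g_t$, and \eqref{eq:average} gives $e_{2t}(3t+1)=g_t$. Next, \eqref{eq:cross} gives $e_{2t}(3t+2)=-(q_t+g_t)/2$, and \eqref{eq:average} gives $e_{2t+1}(3t+3)=(g_t-q_t)/4$. The last value is $-2g_{t+1}$, which proves the recurrence.

Let $r_t:=9g_t/q_t$. Since $q_t/q_{t+1}=(2t+2)/(2t+1)$, the recurrence reads
\[
r_{t+1}=(9-r_t)\,\frac{t+1}{8t+4}.
\]
The value $r_1=9/4$ satisfies \eqref{eq:bounds}. If $r_t$ does, then $\frac{8t+4}{t+1}\le9-r_t\le8$, and hence
\[
1\le r_{t+1}\le1+\frac1{2t+1}\le1+\frac4{t+2}.\qedhere
\]
\end{proof}

The main result follows by keeping one term in Lemma~\ref{lem:defect}.

\begin{corollary}[An $n^{-1/2}$ gain at every blocklength $n\ge2$]\label{cor:main}
With $c_0=\sqrt2/(18\sqrt\pi)$,
\[
\EE[|C(X_1)|]=\frac32,
\qquad
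\EE[|C(X_1^n)|]<\frac32\,n-\frac{c_0}{\sqrt n}\quad(n\ge2).
\]
\end{corollary}

\begin{proof}
Since $e_0\le0$, Lemma~\ref{lem:defect} gives $\Delta_1=0$. For $t\ge1$ we have $q_t/9\le g_t\le q_t/3$ by \eqref{eq:bounds}. The pairs \eqref{eq:pair-even} and \eqref{eq:pair-odd} therefore give
\begin{equation}\label{eq:one-term}
\Delta_{2t}\ge\tfrac12\,\delta(4g_t,-2g_t)=g_t,
\qquad
\Delta_{2t+1}\ge\tfrac12\,\delta\bigl(g_t,-\tfrac12(q_t+g_t)\bigr)=\tfrac12\,g_t.
\end{equation}
By Wallis' product,
\begin{equation}\label{eq:wallis}
(2t+1)\,q_t^2=\prod_{j=1}^t\Bigl(1-\frac1{4j^2}\Bigr)
\quad\text{decreases strictly to}\quad\frac2\pi=(18c_0)^2.
\end{equation}
Hence
\[
\Delta_{2t}\ge\frac{q_t}9>\frac{2c_0}{\sqrt{2t+1}}>\frac{c_0}{\sqrt{2t}},
\qquad
\Delta_{2t+1}\ge\frac{q_t}{18}>\frac{c_0}{\sqrt{2t+1}}.\qedhere
\]
\end{proof}

The proof of Della Fiore's theorem is now complete. As a supplement, we check that the discarded terms all vanish. The reason is the classical variation-diminishing property of averaging (cf.\ \cite{Schoenberg}), of which we prove the case that is needed.

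\begin{corollary}[Exact gain and sharp constants]\label{cor:exact}
For every $t\ge1$,
\[
\Delta_{2t}=g_t,\qquad\Delta_{2t+1}=\tfrac12\,g_t.
\]
Consequently $\sqrt n\,\Delta_n$ tends to $2c_0$ along the even integers and to $c_0$ along the odd integers. In particular, Corollary~\ref{cor:main} fails with any larger constant in place of $c_0$.
\end{corollary}

\begin{proof}
Call an integer $s\ge1$ a \emph{threshold} for $e_n$ if $e_n(k)\ge0$ for $k\le s$ and $e_n(k)\le0$ for $k>s$. Then $1$ is a threshold for $e_0$. If $s$ is a threshold for $e_{n-1}$, then \eqref{eq:average} gives $e_n(k)\ge0$ for $k\le s+1$ and $e_n(k)\le0$ for $k\ge s+3$. So $s+1$ or $s+2$ is a threshold for $e_n$, and by induction every $e_n$ has one.

The sum in Lemma~\ref{lem:defect} thus has at most one nonzero term. The terms kept in \eqref{eq:one-term} are positive, so equality holds there. The limits follow from \eqref{eq:bounds} and \eqref{eq:wallis}.
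\end{proof}

\begin{remark}[Comparison with the earlier values]
From $g_1=1/8$ we get $\EE[L_2]=23/8$ and $\EE[L_3]=71/16$, the values found by direct enumeration in \cite[Remark~1]{DellaFiore}. More generally, the recurrence shows that $8^tg_t$ is the alternating sum $D_t$ of \cite[Lemma~7]{DellaFiore}. The inequalities \eqref{eq:one-term} are therefore the ones reached in the proof of \cite[Lemma~8]{DellaFiore}, and Corollary~\ref{cor:exact} shows that they are equalities.
\end{remark}

\end{document}
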